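\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\dint}{\mathfrak{d}}
\newcommand{\bd}{\bar\delta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Testing the number of compartments in population models:\\ separation rates and the arithmetic of the observation times}
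\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of the hypothesis that $r$ compartments describe the drug concentration of every individual in a population, when the covariate-to-parameter mapping is an unknown nuisance. The exponent of the minimax separation rate is shown to depend on arithmetic properties of the observation times. For arbitrary mappings and $N$ individuals, the best possible rate is $N^{-1/(2r)}$. Among schedules with the minimal number $2r+1$ of times, exactly the equally spaced ones attain it. Postponing the last observation by $j$ steps changes the rate to $N^{-1/(2r+2(r-1)j)}$. For almost every schedule, of any length, no polynomial rate is attainable. The same hierarchy holds when concentrations depend smoothly on the covariates, and for almost every schedule plug-in tests then have the optimal exponent. We also determine the exponent for schedules that approach equal spacing as $N$ grows.
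\end{abstract}

\section{Introduction}

In a pharmacokinetic population study, each of $N$ individuals has a covariate $X_i\in\R^d$ and an unobserved parameter vector $\theta(X_i)$. The drug concentration is measured at times $t_1<\dots<t_m$, which yields the data
\begin{equation}\label{eq:model}
Y_i=\big(\ln s(t_j,\theta(X_i))\big)_{j=1}^m+\varepsilon_i,\qquad i\in\{1,\dots,N\}.
\end{equation}
In a linear compartment model, $s(t,p)=\sum_l a_le^{\lambda_lt}$ has one term for each compartment. Kretschmann and Lie \cite{KL} take the number of terms as known and test hypotheses about the covariate-to-parameter mapping (CPM) $\theta$. Their plug-in tests achieve the rate $N^{-\alpha/(2\alpha+d)}$ for $\alpha$-smooth CPMs. The observation times affect only the constants.

Here we exchange the roles of the two parts of the model. We regard $\theta$ as a nuisance, test whether $r$ compartments suffice for every individual, and ask how the observation times should be chosen. It turns out that they determine the exponent of the minimax separation rate. For the two-compartment model, our results give the following rates.
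\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
observation times & arbitrary CPM & $\alpha$-smooth concentrations\\ \hline
$1,2,3,4,5$ & $N^{-1/4}$ & $N^{-\alpha/(2\alpha+d/2)}$\\
$1,2,3,4,6$ & $N^{-1/6}$ & $N^{-\alpha/(2\alpha+2d/3)}$\\
$1,2,3,4,24$ & $N^{-1/42}$ & $N^{-\alpha/(2\alpha+20d/21)}$\\
$1,2,3,4,\sqrt{26}$ & $N^{-o(1)}$ & $N^{-\alpha/(2\alpha+d)+o(1)}$\\
$1,2,3,12,13,23$ & $N^{-1/4}$ & $N^{-\alpha/(2\alpha+d/2)}$
\end{tabular}
\end{center}
All five schedules satisfy a Lipschitz stability estimate, so ill-posedness does not explain the differences. The rates are governed instead by the polynomial identities that hold between the sampled concentrations under the null hypothesis.

\subsection{Literature review}

Goodness-of-fit tests for CPMs were proposed in \cite{HWRH}. Stability estimates and posterior contraction for \eqref{eq:model} are proven in \cite{Lie}, and distinguishability in \cite{KL}. These works fix the mechanistic model and give no lower bounds for testing. In \cite{KL}, the question is raised of how plug-in tests compare with tests of $U$-statistic type.

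Hankel determinants have long been used to find the order of a mixture \cite{Lin,DG}. Minimax results for finite mixtures can be found in \cite{WY,GN}, and \cite{Zha} studies how well finitely many readings resolve a mixture of exponentials. In these works, all observations share one mixing measure, whereas in \eqref{eq:model} each individual has their own. In this respect our problem is closer to that of \cite{RW}, where the maximal rank of a time-varying covariance matrix is tested and the rates depend on a spectral gap. Identities that hold for all values of an individual effect are also the basis of functional differencing in panel models \cite{Bon}.

The closest precedent for our scale of rates is the estimation of $L^k$ norms in Gaussian white noise \cite{LNS,HJM}. There, for $d=1$, the rate is $N^{-\alpha/(2\alpha+1-1/k)}$ if $k$ is an even integer, and is otherwise within logarithmic factors of the rate for estimating the function. Related testing results appear in \cite{IS,JN}. Our statistical tools are adapted from this literature. The construction of moment-matching priors by duality comes from \cite{LNS,CL}, and the truncation of multilinear expansions across resolution levels from \cite{KP,RLTV}. The importance of tangent cones at singular points of a null hypothesis is known from the parametric case \cite{Drt}. We are not aware of earlier work that relates separation rates for compartment models to the arithmetic of the observation times.

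\subsection{Contributions}

We prove the following, both for arbitrary CPMs and under a smoothness condition.
\begin{enumerate}
\item We find the best rate that any schedule can achieve. It is attained whenever the schedule contains a sumset of two sets of $r+1$ points. With $2r+1$ times, it is attained only under equal spacing (Theorem~\ref{thm:optimal}).
\item We find the exact rates for a family of commensurate schedules that realises infinitely many exponents. For almost every schedule, we show that no polynomial rate is possible without smoothness, and that under smoothness the plug-in exponent cannot be improved (Theorem~\ref{thm:arith}).
\item We determine the transition between these cases when equally spaced times are perturbed by an amount that vanishes as $N\to\infty$ (Theorem~\ref{thm:timing}).
\end{enumerate}

\subsection{Structure}

Section~\ref{sec:setting} describes the testing problem. Section~\ref{sec:general} reduces upper and lower bounds to statements about polynomials, which are proven in Section~\ref{sec:algebra}. The main theorems follow in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} lists open questions. The longer proofs from Section~\ref{sec:general} are given in Appendix~\ref{sec:proofs}.

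\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for a constant that does not depend on $N$, on the parameter or on the CPM, and $a\asymp b$ if $a\lesssim b\lesssim a$. Statements involving $N$ are meant for all large $N$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. We use $|\cdot|$ for the Euclidean norm of a vector, of a tensor, or of the coefficients of a polynomial, and $\nabla^l$ for the tensor of $l$th derivatives. For $\bt\in\R^m$, expressions such as $\bt^2$ and $\bt e^{\mu\bt}$ are understood componentwise, and $\one=(1,\dots,1)$.

\section{Testing the number of compartments}\label{sec:setting}

\subsection{Model and hypotheses}

Fix integers $\dint>r\ge2$, numbers $0<a_-<a_+$ and $T>0$, and a nondegenerate compact interval $\Lambda\subset(-\infty,0)$. We parametrise the model by the values of the coefficient map of \cite{KL,Lie}, and admit vanishing amplitudes so that the models are nested:
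\[
\calP:=\Big\{p=(a,\lambda)\in[0,\infty)^{\dint}\times\Lambda^{\dint}: a_-\le\sum_la_l\le a_+\Big\},\qquad s(t,p):=\int e^{\lambda t}\di\nu_p(\lambda).
\]
Here $\nu_p$ places mass $a_l$ at $\lambda_l$. Let $\calP_r$ be the compact set of those $p$ for which $\nu_p$ has at most $r$ atoms. We measure the lack of fit of the $r$-compartment model by
\[
e(p):=\min_{q\in\calP_r}\max_{t\in[0,T]}|\ln s(t,p)-\ln s(t,q)|,
\]
which does not depend on the observation times.

A \emph{schedule} is a vector $\bt$ with $0\le t_1<\dots<t_m\le T$ and $m\ge2r+1$. Thus there is at least one more observation than the null model has parameters. We set $s_\bt(p):=(s(t_j,p))_j$ and $F_\bt(p):=(\ln s(t_j,p))_j$. In \eqref{eq:model}, the $X_i$ are i.i.d.\ on $\X=[0,1]^d$ with law $\mu_X$, whose density may be unknown but lies between two fixed positive constants. The $\varepsilon_i\sim\mathcal N(0,\sigma^2\mathrm{Id})$ are i.i.d.\ and independent of the covariates, with $\sigma>0$ known.

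We consider two sets $S$ of candidate CPMs. Each comes with rates $\rho_N(k)$, $k\ge2$, and with a limiting rate $\delta_N$ that corresponds to $k=\infty$.
\begin{enumerate}
\item[(U)] \emph{Unrestricted case.} $S$ consists of all measurable $\theta:\X\to\calP$, and
\[\rho_N(k):=N^{-1/(2k)},\qquad\delta_N:=1.\]
\item[(H)] \emph{H\"older case.} For given $\alpha>d/2$ and $M>0$, $S$ consists of all measurable $\theta:\X\to\calP$ with $[\ln s(t,\theta(\cdot))]_\alpha\le M$ for every $t\in[0,T]$, and
\[\rho_N(k):=N^{-\alpha/(2\alpha+d-d/k)},\qquad\delta_N:=N^{-\alpha/(2\alpha+d)}.\]
\end{enumerate}
Here $[g]_\alpha\le M$ means that the derivatives of $g$ of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, and that those of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. Unless stated otherwise, every result holds in both cases.

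The testing problem is
\[
H_0:=\{\theta\in S:\theta(\X)\subseteq\calP_r\}\quad\text{vs.}\quad H_1(\rho):=\{\theta\in S:\|e\circ\theta\|_{L^2_{\mu_X}}\ge\rho\}.
\]
For an arbitrary fixed $\gamma\in(0,1)$, the \emph{minimax separation rate} is
\[
\rho_N^*(\bt):=\inf\Big\{\rho>0:\inf_\Psi\Big[\sup_{\theta\in H_0}P^N_\theta(\Psi=1)+\sup_{\theta\in H_1(\rho)}P^N_\theta(\Psi=0)\Big]\le\gamma\Big\},
\]
where $\Psi$ ranges over all tests based on $(X_i,Y_i)_{i=1}^N$.

\begin{remark}\label{rem:scope}
Two features distinguish this setting from that of \cite{KL}, and our lower bounds use both. First, compartments may have arbitrarily small amplitudes. Second, (H) imposes smoothness on the concentrations and not on the coordinates of $\theta$. This makes it independent of the parametrisation, and leaves the rate of a compartment free where its amplitude vanishes. Every H\"older ball of $\calP$-valued CPMs satisfies (H) for some $M$, so our upper bounds apply to such balls as well.
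\end{remark}

\subsection{A stability estimate}

A nontrivial linear combination of $q+1$ functions $\lambda\mapsto e^{\lambda u_j}$ with $u_0<\dots<u_q$ has at most $q$ real zeros, counted with multiplicity \cite{KS}. Consequently,
\begin{equation}\label{eq:vdm}
\frac{\det(e^{\lambda_iu_j})_{i,j=0}^q}{\prod_{i<i'}(\lambda_{i'}-\lambda_i)}\asymp1\qquad\text{on }\Lambda^{q+1}.
\end{equation}
Indeed, the quotient is the determinant of a matrix of divided differences. It is therefore continuous, it has no zeros by the above bound, and it is positive when all $\lambda_i$ coincide. Define
\[
E(p):=\min_{\zeta\in\Lambda^r}\int\prod_{l=1}^r(\lambda-\zeta_l)^2\di\nu_p(\lambda).
\]

\begin{lemma}[Stability]\label{lem:stab}
For $p\in\calP$ and $q\in\calP_r$, and locally uniformly in the schedule $\bt$,
\begin{gather}
\|\ln s(\cdot,p)-\ln s(\cdot,q)\|_{C^1[0,T]}\lesssim|F_\bt(p)-F_\bt(q)|,\label{eq:stab}\\
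e(p)\asymp E(p)\asymp\dist(F_\bt(p),F_\bt(\calP_r)).\label{eq:equiv}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta\in\Lambda^r$ list the atoms of $\nu_q$, with repetitions if necessary, and let $\pi(\lambda)=\prod_l(\lambda-\zeta_l)$. Form a matrix whose first $2r$ rows are the successive divided differences of $\lambda\mapsto(e^{\lambda t_j})_{j\le2r+1}$ at $\zeta_1,\zeta_1,\dots,\zeta_r,\zeta_r$, and whose last row is $(e^{\lambda t_j})_{j\le2r+1}$. Its determinant $L(\lambda)$ is a combination of the $e^{\lambda t_j}$ with bounded coefficients, and $L\asymp\pi^2$ on $\Lambda$ by \eqref{eq:vdm}. Hence
\begin{equation}\label{eq:Ebound}
E(p)\le\int\pi^2\di\nu_p\lesssim\int L\di(\nu_p-\nu_q)\lesssim|F_\bt(p)-F_\bt(q)|.
\end{equation}
Let $g(\lambda)$ be $e^{\lambda t}$ or $\lambda e^{\lambda t}$ for some $t\in[0,T]$. By \eqref{eq:vdm} and Cramer's rule, the Hermite interpolant $L_g\in\spn(e^{\lambda t_j}:j\le2r)$ of $g$ at the same $2r$ nodes has bounded coefficients. Thus $|g-L_g|\lesssim\pi^2$, and
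\[
\Big|\int g\di(\nu_p-\nu_q)\Big|\lesssim\Big|\int L_g\di(\nu_p-\nu_q)\Big|+\int\pi^2\di\nu_p\lesssim|F_\bt(p)-F_\bt(q)|.
\]
Since $s\asymp1$, this proves \eqref{eq:stab}.

By \eqref{eq:Ebound}, $E(p)\lesssim\dist(F_\bt(p),F_\bt(\calP_r))\lesssim e(p)$. If $p\notin\calP_r$, then the $r$-point Gauss quadrature of $\nu_p$ has nodes in $\Lambda$, positive weights and the same total mass. It thus equals $\nu_q$ for some $q\in\calP_r$. Its error for a smooth function $g$ is at most $\|g^{(2r)}\|_\infty E(p)/(2r)!$, so $e(p)\lesssim E(p)$.
\end{proof}

\section{Distinguishability and indistinguishability}\label{sec:general}

\subsection{Upper bounds}

We first record what holds for every schedule. In case (H), the test is an infimum plug-in test as in \cite{KL}.

\begin{proposition}[Arbitrary schedules]\label{prop:plugin}
For every schedule $\bt$, we have $\rho_N^*(\bt)\lesssim\delta_N$ and $\rho^*_N(\bt)\to0$.
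\end{proposition}

Faster rates will come from polynomials that vanish under the null hypothesis and are positive elsewhere.

\begin{definition}[Certificate]
Let $k\ge2$. A polynomial $\Phi$ on $\R^m$ is a \emph{certificate of order $k$} for $\bt$ if
\begin{enumerate}[label=(C\arabic*)]
\item $\Phi(s_\bt(p))=0$ for all $p\in\calP_r$,
\item $\Phi(s_\bt(p))\gtrsim\sum_{l=1}^k|\nabla^l\Phi(s_\bt(p))|\,e(p)^l$ for all $p\in\calP$,
\item $\sum_{l=1}^k|\nabla^l\Phi(s_\bt(p))|>0$ for all $p\in\calP$.
\end{enumerate}
\end{definition}

By compactness, the sum in (C3) is bounded away from zero.

\begin{theorem}[Distinguishability from a certificate]\label{thm:upper}
Suppose that $\bt^\circ$ has a certificate of order $k$, and let $\bt_N$ be schedules with $\eta_N:=|\bt_N-\bt^\circ|\to0$. Then
\[
\rho_N^*(\bt_N)\lesssim\rho_N(k)\vee\eta_N^{1/k}\delta_N\log N.
\]
In particular, $\rho_N^*(\bt^\circ)\lesssim\rho_N(k)$.
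\end{theorem}

Proposition~\ref{prop:plugin} and Theorem~\ref{thm:upper} are proven in Appendices~\ref{app:U} and~\ref{app:H}.

\subsection{Lower bounds}

The least favourable individuals are close to having a single compartment. Fix an interior point $\lambda_0$ of $\Lambda$ and a nondegenerate compact interval $I\not\ni0$ with $\lambda_0+I\subset\Lambda$. Let $a_0=(a_-+a_+)/2$ and $\Omega=[-1,1]^2\times[0,1]^{r-1}\times I^{r-1}$. For $\omega=(A,B,b,\mu)\in\Omega$ and small $y\ge0$, define $p(\omega,y)\in\calP_r$ by
\begin{equation}\label{eq:path}
s(t,p(\omega,y))=a_0e^{\lambda_0t}\Big[e^{y(A+Bt)}+y\sum_{i=1}^{r-1}b_ie^{\mu_it}\Big].
\end{equation}
Let $\tilde s_\bt(\omega,y)\in\R^m$ collect the values of the bracket at $t_1,\dots,t_m$. A \emph{chart} is a smooth map $\chi$ from a neighbourhood of $\one$ to $\R^m$ with $\chi(\one)=0$ and $\nabla\chi(\one)=\mathrm{Id}$. Given a chart, put
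\[
v_{\bt,y}(\omega):=y^{-1}\chi(\tilde s_\bt(\omega,y)),\qquad v_{\bt,0}(\omega):=A\one+B\bt+\sum_{i=1}^{r-1}b_ie^{\mu_i\bt}.
\]
This is a smooth function of $(\bt,y,\omega)$, including at $y=0$.

\begin{theorem}[Indistinguishability from a norming inequality]\label{thm:lower}
Let $k\ge2$, let $\bt_N$ be schedules of length $m$, and let $\kappa_N\in(0,1]$. Suppose that there are a chart and $C,y_0>0$ such that
\begin{equation}\label{eq:norming}
\max_{|v|\le\kappa_N}|Q(v)|\le C\max_{\omega\in\Omega}|Q(v_{\bt_N,y}(\omega))|
\end{equation}
for all large $N$, all $y\in[0,y_0]$, and all polynomials $Q$ on $\R^m$ of degree less than $k$. Then $\rho_N^*(\bt_N)\gtrsim\kappa_N\rho_N(k)$.
\end{theorem}

For the proof, see Appendix~\ref{app:lower}. Define the cone
\[
V_r(\bt):=\Big\{A\one+B\bt+\sum_{i=1}^{r-1}b_ie^{\mu_i\bt}:A,B,b_i,\mu_i\in\C\Big\}.
\]
Let $k_r(\bt)$ be the least degree of a nonzero polynomial that vanishes on $V_r(\bt)$, with $k_r(\bt)=\infty$ if there is none.

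\begin{corollary}\label{cor:lower}
If $\bt_N$ converges to a schedule $\bt$ and $k$ is an integer with $2\le k\le k_r(\bt)$, then $\rho_N^*(\bt_N)\gtrsim\rho_N(k)$.
\end{corollary}

\begin{proof}
By analytic continuation, a polynomial that vanishes on $v_{\bt,0}(\Omega)$ vanishes on $V_r(\bt)$. Hence $Q\mapsto\max_\Omega|Q\circ v_{\bt,0}|$ is a norm on the polynomials of degree less than $k$. By equivalence of norms and continuity, \eqref{eq:norming} holds with $\kappa_N=1$ and $\chi(s)=s-\one$.
\end{proof}

\section{Polynomial relations between sampled concentrations}\label{sec:algebra}

\subsection{Construction of certificates}

\begin{proposition}[Sumsets]\label{prop:sumset}
Let $u_0<\dots<u_r$ and $u_0'<\dots<u_r'$. If $\bt$ contains every $u_i+u_j'$, then it has a certificate of order $r$.
\end{proposition}

\begin{proof}
Let $\Phi$ be the determinant of the matrix whose $(i,j)$ entry is the coordinate belonging to the time $u_i+u'_j$. By the Cauchy--Binet formula and \eqref{eq:vdm}, every $q\times q$ minor of $(s(u_i+u_j',p))_{i,j}$ is comparable to
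\[
Z_q:=\sum_{|J|=q}w_J,\qquad w_J:=\prod_{l\in J}a_l\prod_{l,l'\in J,\ l<l'}(\lambda_l-\lambda_{l'})^2.
\]
This gives (C1). For $1\le q\le r$, we have
\[
(q+1)Z_{q+1}=\sum_{|J|=q}w_J\int\prod_{l\in J}(\lambda-\lambda_l)^2\di\nu_p\gtrsim Z_qE(p).
\]
The entries of $\nabla^l\Phi$ are linear combinations of minors of size $r+1-l$. Hence $|\nabla^l\Phi|E^l\lesssim Z_{r+1-l}E^l\lesssim Z_{r+1}\asymp\Phi$, which is (C2) by \eqref{eq:equiv}. Finally, adding atoms of mass $b$ at $r$ new points makes $Z_{r+1}$ at least a positive multiple of $b^r$. So $\Phi$ vanishes to order at most $r$ at $s_\bt(p)$. If it does not vanish there, then $\nabla\Phi\ne0$ by homogeneity. This proves (C3).
\end{proof}

Next we consider the schedules
\begin{equation}\label{eq:late}
\bt=t_1\one+\Delta\,(0,1,\dots,2r-1,n),\qquad \Delta>0,\quad n\in\{2r,2r+1,\dots\}.
\end{equation}
We index their coordinates by $0,\dots,2r-1,n$ and put $n':=n-2r+1$.

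We recall Prony's extrapolation. Let $s=(s_0,\dots,s_{2r-1})$ satisfy $D_r(s):=\det(s_{i+j})_{0\le i,j<r}\ne0$. Let $L_s$ be the linear functional $z^j\mapsto s_j$ on polynomials of degree less than $2r$, and let $\pi_s$ be the monic polynomial of degree $r$ with $L_s(z^j\pi_s)=0$ for $j<r$. Set
\[
s_j^*:=L_s(z^j\bmod\pi_s)=L_s(z^j\bmod\pi_s^2).
\]
This sequence extends $s$ and obeys the recurrence with characteristic polynomial $\pi_s$. The coefficients of $D_r\pi_s$ are polynomials in $s$, so $D_r^{\,j-2r+1}s_j^*$ is a polynomial in $s$ for $j\ge2r-1$. If $s$ consists of moments of a positive measure with exactly $r$ atoms, then $s_j^*$ is its $j$th moment.

\begin{proposition}[One late observation]\label{prop:late}
The polynomial $\Phi=D_r^{n'}(s_n-s_n^*)$ is a certificate of order $1+(r-1)n'$ for \eqref{eq:late}.
\end{proposition}

\begin{proof}
The coordinates of $s=s_\bt(p)$ are moments of the measure $\nu$ with mass $a_le^{\lambda_lt_1}$ at $e^{\lambda_l\Delta}\in K:=e^{\Delta\Lambda}$. Thus (C1) holds if $\nu$ has exactly $r$ atoms, and by continuity if it has fewer.

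We have $\partial_{s_2}\partial_{s_4}\cdots\partial_{s_{2r-2}}D_r=s_0>0$. Hence $\partial_{s_n}\Phi=D_r^{n'}$ vanishes to order at most $(r-1)n'$ at $s$, which gives (C3).

For (C2), let $p\notin\calP_r$. Then $\pi_s$ is the $r$th orthogonal polynomial of $\nu$, its roots lie in $K$, and $E':=\int\pi_s^2\di\nu\asymp E(p)$. We claim that
\begin{equation}\label{eq:coercive}
\int q^2\di\nu\gtrsim E'|q|^2\qquad\text{if }\deg q<r.
\end{equation}
Write $q=c\prod_l(z-\zeta_l)$, so that $|q|\le|c|\prod_l(1+|\zeta_l|)$. If $\zeta_l'$ is the point of $K$ nearest to $\zeta_l$, then $|z-\zeta_l|\gtrsim(1+|\zeta_l|)|z-\zeta_l'|$ on $K$. After inserting further bounded factors, we obtain $|q(z)|\gtrsim|q|\,|\pi(z)|$ on $K$ for some monic $\pi$ of degree $r$. Since $\pi_s$ minimises $\int\pi^2\di\nu$, the claim follows.

The quotient $g$ of $z^n$ by $\pi_s^2$ is a divided difference of $z^n$ of order $2r$, so $g\asymp1$ on $K$. Therefore $s_n-s_n^*=\int\pi_s^2g\di\nu\asymp E'$.

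Now let $|s'-s|\le cE'$ for a small constant $c$. By \eqref{eq:coercive}, $L_{s'}(q^2)\asymp L_s(q^2)$ whenever $\deg q<r$, and so $D_r(s')\asymp D_r(s)$. For $q=\pi_{s'}-\pi_s$, orthogonality gives
\[
E'|q|^2\lesssim L_{s'}(q^2)=(L_s-L_{s'})(q\pi_s)\lesssim E'|q|.
\]
Hence $|\pi_{s'}|\lesssim1$ and $\int\pi_{s'}^2\di\nu=E'+\int q^2\di\nu\lesssim E'$. The division $z^n=\pi_{s'}^2\tilde g+R$ therefore has bounded coefficients, and
\[
s_n'-L_{s'}(R)=\int\pi_{s'}^2\tilde g\di\nu+O(E')=O(E').
\]
We have shown that $|\Phi(s')|\lesssim\Phi(s)$ on a ball of radius $cE'$ around $s$. By rescaling and equivalence of norms on polynomials of bounded degree, $|\nabla^l\Phi(s)|(E')^l\lesssim\Phi(s)$.
\end{proof}

\subsection{Degrees of relations}

Let $n(\bt)$ be the least number of steps of an arithmetic progression that contains all times in $\bt$. If there is no such progression, we set $n(\bt)=\infty$ and call $\bt$ \emph{incommensurate}. Note that $n(\bt)\ge m-1$, with equality exactly under equal spacing.

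\begin{lemma}[Five observations]\label{lem:five}
If $m=5$, then $k_2(\bt)\ge n(\bt)-2$.
\end{lemma}

\begin{proof}
We view $V_2(\bt)$ as a cone over a plane curve and count the intersections of this curve with a line. Let $\mathcal G=\{\mu\in\C:e^{\mu\bt}\in\C\one\}$. This group is trivial if $n(\bt)=\infty$. Otherwise it equals $(2\pi\mathrm i/\Delta)\mathbb Z$, where $\Delta=(t_5-t_1)/n(\bt)$.

Suppose that $e^{\mu\bt}=A\one+B\bt$. Then $e^{2t\operatorname{Re}\mu}=|A+Bt|^2$ at five real points, which forces $\operatorname{Re}\mu=0$ and $B=0$, so that $\mu\in\mathcal G$. Hence the class of $e^{\mu\bt}$ in $\C^5/\spn(\one,\bt)$ defines a holomorphic map $\Gamma:\C\setminus\mathcal G\to\mathbb P^2$. It is not constant, since the vectors $e^{\mu\bt}$ span $\C^5$.

\emph{Step 1: $\Gamma$ is generically injective modulo $\mathcal G$.} The analytic set $\{(\mu,\tilde\mu):\Gamma(\mu)=\Gamma(\tilde\mu)\}$ has dimension at most one, and $\mu$ is not constant on any of its one-dimensional components. Apart from countably many points, it is therefore locally the graph of a holomorphic function $\tilde\mu(\mu)$. Along such a graph,
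\[
e^{\tilde\mu\bt}=A\one+B\bt+be^{\mu\bt}
\]
with holomorphic $A,B$ and $b\ne0$. Differentiation with respect to $\mu$ yields
\[
\tilde\mu'\,(A\bt+B\bt^2+b\bt e^{\mu\bt})=A'\one+B'\bt+b'e^{\mu\bt}+b\bt e^{\mu\bt}.
\]
The vectors $\one,\bt,\bt^2,e^{\mu\bt},\bt e^{\mu\bt}$ are independent for real $\mu\ne0$, because a sum of five exponentials cannot have both a triple and a double real zero. They are thus independent for all $\mu$ outside a discrete set. Comparing coefficients gives $\tilde\mu'=1$, then $B=0$, and then $A=B'=0$. So $\tilde\mu-\mu\in\mathcal G$. It follows that all nonempty fibres of $\Gamma$, apart from countably many, are single cosets of $\mathcal G$.

\emph{Step 2: intersection with a line.} Suppose that $k=k_2(\bt)$ is finite. Since $V_2(\bt)$ is a cone and is invariant under translation by $\spn(\one,\bt)$, the image of $\Gamma$ lies in a plane algebraic curve of degree at most $k$. Lines in $\mathbb P^2$ correspond to functions $L(\mu)=\sum_jc_je^{\mu t_j}$ with $\sum c_j=\sum c_jt_j=0$. For almost every such $c$, all $c_j$ are nonzero, and the line is not contained in the curve and avoids the exceptional points of Step~1. Then $L$ has at most $k$ zeros in $\C\setminus\mathcal G$, counted modulo $\mathcal G$.

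If $n(\bt)=\infty$, this is impossible, since $L$ has infinitely many zeros by Hadamard's factorisation theorem. Otherwise $L=e^{\mu t_1}(z-1)^2\ell(z)$, where $z=e^{\mu\Delta}$ and $\ell$ has degree $n(\bt)-2$. As $c$ varies, the polynomials $\ell$ have no common zero. For $z\notin\{0,1\}$ this holds because $\Gamma$ is well defined, for $z=1$ because $\bt^2\notin\spn(\one,\bt)$, and for $z=0$ because $c_1\ne0$ is possible. By Bertini's theorem, almost every $\ell$ has $n(\bt)-2$ distinct roots outside $\{0,1\}$. Hence $n(\bt)-2\le k$.
\end{proof}

\begin{proposition}[Degrees]\label{prop:degree}
\leavevmode
\begin{enumerate}
\item Every schedule satisfies $k_r(\bt)\ge r$.
\item If $t_2-t_1,\dots,t_m-t_1$ are linearly independent over $\mathbb Q$, then $k_r(\bt)=\infty$.
\item Let $m=2r+1$. If $\bt$ is not equally spaced, then $k_r(\bt)\ge r+1$. If $\bt$ is incommensurate, then $k_r(\bt)=\infty$.
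\item For the schedule \eqref{eq:late}, the polynomials that vanish on $V_r(\bt)$ are the multiples of a single polynomial, whose degree is at least $1+(r-1)n'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout, $Q$ is a nonzero polynomial of degree $k$ that vanishes on $V_r(\bt)$.

(i) Since $V_r(\bt)$ is a cone, we may assume that $Q$ is homogeneous. If $k\le r-1$, then the coefficient of $b_1\cdots b_k$ in $Q(\sum_{i\le k}b_ie^{\mu_i\bt})$ vanishes. So the symmetric multilinear form of $Q$ vanishes at every $(e^{\mu_1\bt},\dots,e^{\mu_k\bt})$. As the $e^{\mu\bt}$ span $\C^m$, we get the contradiction $Q=0$.

(ii) Under the substitution $v=be^{\mu\bt}$, distinct monomials in $v$ become distinct functions of the form $b^je^{\mu u}$. These are linearly independent, so no $Q$ exists.

(iii) For $r=2$, this is Lemma~\ref{lem:five}. For $r\ge3$, we first show that
\begin{equation}\label{eq:reduce}
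k_r(t_1,\dots,t_m)\ge1+k_{r-1}(t_1,\dots,t_{m-2}).
\end{equation}
Consider the first $2r$ coordinates of the parametrisation of $V_r(\bt)$. Their Jacobian has the columns $\one,\bt,e^{\mu_i\bt},b_i\bt e^{\mu_i\bt}$. By the bound on real zeros, it is nonsingular if the $b_i$ are nonzero and the $\mu_i$ are real, distinct and nonzero. Hence $Q$ must involve $v_m$, and its leading coefficient $\tilde Q$ as a polynomial in $v_m$ has degree at most $k-1$.

For $v\in V_{r-1}(\bt)$ and $c\ne0$, the vector $v+ce^{\mu(\bt-t_{m-1}\one)}$ lies in $V_r(\bt)$. As $\mu\to+\infty$, its last coordinate diverges and the others converge to $(v_1,\dots,v_{m-2},v_{m-1}+c)$. So $\tilde Q$ vanishes at this point for all $c\neq0$. The coefficients of $\tilde Q$ as a polynomial in $v_{m-1}$ therefore vanish on $V_{r-1}(t_1,\dots,t_{m-2})$, which proves \eqref{eq:reduce}.

Letting $\mu\to-\infty$, we can remove the first two times in the same way. Iteration and Lemma~\ref{lem:five} give
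\[
k_r(\bt)\ge r-4+n(t_{2i+1},\dots,t_{2i+5}),\qquad0\le i\le r-2.
\]
Consecutive windows share three times. If all windows are equally spaced, or all are commensurate, then so is $\bt$. The claim follows.

(iv) We use the linear coordinates $v_0$, $v_1$,
\[
u_j=v_{j+2}-2v_{j+1}+v_j\quad(0\le j\le2r-3),\qquad w=v_n-v_0-n(v_1-v_0).
\]
On $V_r(\bt)$, the coordinates $v_0,v_1$ are free, while $u_j=\sum_{i<r}\tilde b_iz_i^j$ and $w=\sum_{i<r}\tilde b_ig(z_i)$. Here $z_i=e^{\mu_i\Delta}$, $\tilde b_i=b_ie^{\mu_it_1}(z_i-1)^2$, and $g(z)=(z^n-1-n(z-1))/(z-1)^2$ is monic of degree $n-2$. Prony's extrapolation with $r-1$ atoms gives $D_{r-1}(u)^{n'}w=R(u)$ on $V_r(\bt)$ for some polynomial $R$. The attained values of $u$ contain an open set.

Each $D_q$ is irreducible. Indeed, for $q\ge2$ it is linear in its last variable with coefficient $D_{q-1}$, so by induction a proper factorisation would contain the factor $D_{q-1}$. This is ruled out by the antidiagonal identity matrix, for which $D_{q-1}=0\ne D_q$.

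Moreover, $D_{r-1}$ does not divide $R$. To see this, fix $r-2$ distinct atoms with nonzero weights, and let $z_{r-1}=z\to\infty$ with $\tilde b_{r-1}=z^{-(2r-3)}$. Then $u$ converges and $|w|\asymp z^{n'}$, while
\[
|D_{r-1}(u)|=\prod_i|\tilde b_i|\prod_{i<i'}(z_i-z_{i'})^2\asymp z^{-1}.
\]
So at the limit of $u$ we have $D_{r-1}=0\ne R$.

Thus $D_{r-1}^{n'}w-R$ is primitive as a polynomial in $w$, and Gauss's lemma shows that it divides $Q$. Its degree is at least $1+(r-1)n'$.
\end{proof}

\subsection{Perturbations of equal spacing}

\begin{proposition}\label{prop:perturb}
Let $\bt^\circ$ consist of $2r+1$ equally spaced times, let $\tau\notin\spn(\one,\bt^\circ)$, and let $k\ge2$. There is a chart such that, for $\bt=\bt^\circ+\eta\tau$,
\[
\max_{|v|\le\eta^{1/r}}|Q(v)|\lesssim\max_{\omega\in\Omega}|Q(v_{\bt,y}(\omega))|
\]
uniformly over small $\eta>0$, small $y\ge0$, and polynomials $Q$ of degree less than $k$.
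\end{proposition}

The idea is that the perturbation moves the null set off an algebraic cone by $\eta$ times a function that contains a logarithm. No polynomial relation can compensate for this displacement.

\begin{proof}
Index the coordinates by $0,\dots,2r$, so that $t_j^\circ=t_0^\circ+j\Delta$. Let
\[
\Phi_0(v):=\det(v_{i+j+2}-2v_{i+j+1}+v_{i+j})_{0\le i,j<r}.
\]
This polynomial is homogeneous of degree $r$ and vanishes on $V_r(\bt^\circ)$, where the matrix has rank at most $r-1$. By Proposition~\ref{prop:degree}(iv) with $n=2r$, it divides every polynomial that vanishes there.

\emph{Step 1: the chart.} With $G_s(z)=\sum_js_jz^j$, define $\chi$ by
\[
\sum_j\chi_j(s)z^j\equiv\frac{1-z-1/G_s(z)}{(1-z)^2}\pmod{z^{2r+1}}.
\]
Then $\chi(\one)=0$ and $\nabla\chi(\one)=\mathrm{Id}$. Up to sign, the second differences of $\chi(s)$ are the coefficients of $z^2,\dots,z^{2r}$ in $1/G_s$. If $s$ is a sum of $r$ geometric sequences, then $1/G_s$ is congruent to a quotient of polynomials of degrees at most $r$ and $r-1$. Those coefficients then obey a recurrence of order $r-1$, so $\Phi_0(\chi(s))=0$.

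In particular, $\Phi_0\circ v_{\bt^\circ,y}=0$. By smoothness, $\eta^{-1}\Phi_0\circ v_{\bt,y}$ converges uniformly on $\Omega$, as $(\eta,y)\to0$, to
\[
g(\omega):=\nabla\Phi_0(v_{\bt^\circ,0}(\omega))\cdot\Big(B\tau+\sum_{i<r}b_i\mu_i\tau e^{\mu_i\bt^\circ}\Big).
\]

\emph{Step 2: $g$ is transcendental.} The vector $v_{\bt^\circ,0}$ is a polynomial in $A$, $B$, $b_i'=b_ie^{\mu_it_0^\circ}$ and $z_i=e^{\mu_i\Delta}$. We have $g=g_0+\sum_i\mu_ig_i$ with polynomials $g_i$ in the same variables, and we claim that $g_1\ne0$.

Let $\pi(z)=\prod_{i<r}(z-z_i)$. For generic $\omega$, the matrix defining $\Phi_0$ has rank $r-1$, and the coefficient vector of $\pi$ spans its kernel. By the adjugate formula for the derivative of a determinant, $\sum_j\partial_j\Phi_0\,z^j$ is a nonzero multiple of $(z-1)^2\pi(z)^2$. Hence $g_1=b_1'\sum_j\partial_j\Phi_0\,z_1^j\tau_j$ is a nonzero multiple of $L_\tau((z-1)^2\tilde\pi(z)^2)$. Here $L_\tau(z^j)=\tau_j$, and $\tilde\pi$ is monic with roots $1/z_1,z_2/z_1,\dots,z_{r-1}/z_1$.

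These $\tilde\pi$ fill an open set of monic polynomials of degree $r-1$. By polarisation, their squares span all polynomials of degree at most $2r-2$. So $g_1=0$ would force all second differences of $\tau$ to vanish, contrary to the hypothesis.

The $\mu_i=\Delta^{-1}\log z_i$ are algebraically independent over the rational functions of $(A,B,b',z)$. Since $g_1\ne0$, an identity $\sum_ig^i\,\tilde Q_i\circ v_{\bt^\circ,0}=0$ on $\Omega$ with polynomials $\tilde Q_i$ implies that every $\tilde Q_i$ vanishes on $V_r(\bt^\circ)$.

\emph{Step 3: compactness.} Choose a graded linear complement $\mathcal Q$ of the multiples of $\Phi_0$ among the polynomials of degree less than $k$. Repeated division gives $Q=\sum_{i<k}\Phi_0^iQ_i$ with $Q_i\in\mathcal Q$. By homogeneity,
\[
\max_{|v|\le\eta^{1/r}}|Q(v)|\lesssim\sum_i\eta^i|Q_i|.
\]
If the proposition fails, there is a sequence along which $(\eta,y)\to0$, $\sum_i\eta^i|Q_i|=1$ and $\max_\Omega|Q\circ v_{\bt,y}|\to0$. Along a subsequence, $\eta^iQ_i\to\tilde Q_i\in\mathcal Q$, and not all limits are zero. Step~1 gives $\sum_ig^i\,\tilde Q_i\circ v_{\bt^\circ,0}=0$. By Step~2, each $\tilde Q_i$ is a multiple of $\Phi_0$ and hence zero, a contradiction.
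\end{proof}

\section{Minimax separation rates}\label{sec:rates}

We now state the main results. Recall that $\rho_N(k)$ equals $N^{-1/(2k)}$ in case (U) and $N^{-\alpha/(2\alpha+d-d/k)}$ in case (H).

\begin{theorem}[Optimal schedules]\label{thm:optimal}
\leavevmode
\begin{enumerate}
\item Every schedule satisfies $\rho_N^*(\bt)\gtrsim\rho_N(r)$.
\item If $\bt$ contains a sumset $U+U'$ with $|U|=|U'|=r+1$, then $\rho_N^*(\bt)\asymp\rho_N(r)$.
\item Let $m=2r+1$. Then $\rho_N^*(\bt)\asymp\rho_N(r)$ if $\bt$ is equally spaced, and $\rho_N^*(\bt)\gtrsim\rho_N(r+1)$ otherwise.
\end{enumerate}
\end{theorem}

Taking $U=U'$ shows that any $r+1$ times together with their pairwise midpoints form a rate-optimal schedule. Thus very early and very late observations can be combined without loss in the rate, at the cost of a few more observations.

\begin{proof}
Corollary~\ref{cor:lower} and Proposition~\ref{prop:degree}(i) give (i). Theorem~\ref{thm:upper} and Proposition~\ref{prop:sumset} then give (ii). An equally spaced schedule of length $2r+1$ is a sumset of the required form. The remaining claim follows from Corollary~\ref{cor:lower} and Proposition~\ref{prop:degree}(iii).
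\end{proof}

\begin{theorem}[Unequally spaced schedules]\label{thm:arith}
\leavevmode
\begin{enumerate}
\item The schedule \eqref{eq:late} satisfies $\rho_N^*(\bt)\asymp\rho_N\big(r+(r-1)(n-2r)\big)$.
\item If $r=2$, $m=5$ and $n(\bt)<\infty$, then $\rho_N^*(\bt)\gtrsim\rho_N(n(\bt)-2)$.
\item Suppose that $m=2r+1$ and $\bt$ is incommensurate, or that $m$ is arbitrary and $t_2-t_1,\dots,t_m-t_1$ are linearly independent over $\mathbb Q$. Then, for every $\beta>0$,
\[
\delta_NN^{-\beta}\lesssim\rho_N^*(\bt)\lesssim\delta_N.
\]
\end{enumerate}
\end{theorem}

Statement (iii) covers Lebesgue-almost every schedule. In case (U), it says that $\rho_N^*(\bt)$ tends to zero more slowly than every power of $N$. In case (H), it says that no test improves on the plug-in rate by a power of $N$.

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with Proposition~\ref{prop:late}, and from Proposition~\ref{prop:plugin}. The lower bounds follow from Corollary~\ref{cor:lower}, Lemma~\ref{lem:five} and Proposition~\ref{prop:degree}. In (iii), choose $k$ so large that $\rho_N(k)\ge\delta_NN^{-\beta}$.
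\end{proof}

The exponent is therefore discontinuous at every equally spaced schedule. Our last result describes this discontinuity on a scale that depends on $N$. The perturbed times are known to the statistician.

\begin{theorem}[Nearly equal spacing]\label{thm:timing}
Let $\bt^\circ$ consist of $2r+1$ equally spaced times, and let $\tau\notin\spn(\one,\bt^\circ)$. Let $\bt_N=\bt^\circ+\eta_N\tau$ be schedules with $0<\eta_N\to0$. Then, for every $\beta>0$,
\[
\rho_N(r)\vee\eta_N^{1/r}\delta_NN^{-\beta}\ \lesssim\ \rho_N^*(\bt_N)\ \lesssim\ \rho_N(r)\vee\eta_N^{1/r}\delta_N\log N.
\]
\end{theorem}

The excluded directions $\tau$ are those that preserve equal spacing. The optimal exponent thus persists if and only if $\eta_N\le(\rho_N(r)/\delta_N)^rN^{o(1)}$. This tolerance is $N^{-1/2}$ in case (U). For two compartments in case (H), it is the larger quantity $N^{-2\alpha d/((2\alpha+d)(4\alpha+d))}$.

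\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:sumset}. Corollary~\ref{cor:lower} gives the lower bound $\rho_N(r)$. By Proposition~\ref{prop:perturb}, Theorem~\ref{thm:lower} applies with $\kappa_N=\eta_N^{1/r}$ and arbitrarily large $k$, which gives the second lower bound.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the additive structure of the observation times controls how well the number of compartments can be tested in a heterogeneous population. Schedules that contain a suitable sumset are rate-optimal. For almost every other schedule, there is no polynomial gain over $\delta_N$, even though a Lipschitz stability estimate holds.

Several questions remain. For general commensurate schedules outside the two families treated here, we have no matching upper bound. We have not determined the subpolynomial factors in Theorems~\ref{thm:arith}(iii) and~\ref{thm:timing}, or the rates for $0<\alpha\le d/2$. Finally, we claim no lower bounds for the smaller classes in which amplitudes are bounded away from zero or every coordinate of $\theta$ is smooth; see Remark~\ref{rem:scope}. Faster rates may be possible there.

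\begin{thebibliography}{99}\small
\bibitem{Bon} S.~Bonhomme, Functional differencing, \emph{Econometrica} 80 (2012), 1337--1385.
\bibitem{CL} T.\,T.~Cai and M.\,G.~Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{DG} D.~Dacunha-Castelle and \'E.~Gassiat, The estimation of the order of a mixture model, \emph{Bernoulli} 3 (1997), 279--299.
\bibitem{Drt} M.~Drton, Likelihood ratio tests and singularities, \emph{Ann. Statist.} 37 (2009), 979--1012.
\bibitem{GN} \'E.~Gassiat and Z.~Naulet, Minimax estimation of the order of separated Gaussian location mixtures, 2026, arXiv:2612.04129.
\bibitem{HJM} Y.~Han, J.~Jiao and R.~Mukherjee, On estimation of $L_r$-norms in Gaussian white noise models, \emph{Probab. Theory Related Fields} 177 (2020), 1243--1294.
\bibitem{HWRH} N.~Hartung, M.~Wahl, A.~Rastogi and W.~Huisinga, Nonparametric goodness-of-fit testing for parametric covariate models in pharmacometric analyses, \emph{CPT Pharmacometrics Syst. Pharmacol.} 10 (2021), 564--576.
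\bibitem{IS} Yu.\,I.~Ingster and I.\,A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{JN} A.~Juditsky and A.~Nemirovski, On nonparametric tests of positivity/monotonicity/convexity, \emph{Ann. Statist.} 30 (2002), 498--527.
\bibitem{KS} S.~Karlin and W.\,J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{KP} G.~Kerkyacharian and D.~Picard, Estimating nonquadratic functionals of a density using Haar wavelets, \emph{Ann. Statist.} 24 (1996), 485--507.
\bibitem{KL} R.~Kretschmann and H.\,C.~Lie, Goodness-of-fit testing for nonlinear inverse problems with random observations, arXiv preprint, February 2026.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999), 221--253.
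\bibitem{Lie} H.\,C.~Lie, Bayesian inference of covariate-parameter relationships for population modelling, 2024, arXiv:2407.09640.
\bibitem{Lin} B.\,G.~Lindsay, Moment matrices: applications in mixtures, \emph{Ann. Statist.} 17 (1989), 722--740.
\bibitem{RW} M.~Rei\ss{} and L.~Winkelmann, Inference on the maximal rank of time-varying covariance matrices using high-frequency data, \emph{Ann. Statist.} 51 (2023), 791--815.
\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008, 335--421.
\bibitem{WY} Y.~Wu and P.~Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, \emph{Ann. Statist.} 48 (2020), 1981--2007.
\bibitem{Zha} K.~Zhang, How much rate heterogeneity can finite kinetic data hide?, 2026, arXiv:2611.36950.
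\end{thebibliography}

\appendix
\section{Deferred proofs}\label{sec:proofs}

\subsection{Upper bounds in the unrestricted case}\label{app:U}

For a polynomial $\Phi(s)=\sum_{\mathbf n}c_{\mathbf n}s^{\mathbf n}$, define
\[
T_N:=\frac1N\sum_{i=1}^N\sum_{\mathbf n}c_{\mathbf n}\exp\big(\mathbf n\cdot Y_i-\tfrac12\sigma^2|\mathbf n|^2\big).
\]
Under the schedule $\bt$, this statistic has mean $\int\Phi(s_\bt(\theta))\di\mu_X$ and variance $O(1/N)$, uniformly in $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:plugin} in case (U)]
Given $\rho>0$, choose $\Phi$ to approximate $\dist(\cdot,s_\bt(\calP_r))^2$ on $s_\bt(\calP)$ within a small multiple of $\rho^2$. By \eqref{eq:equiv} and Chebyshev's inequality, $T_N$ consistently separates $H_0$ from $H_1(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in case (U)]
Let $\Phi$ be the certificate. The mean of $T_N$ is $\int\Phi(s_{\bt^\circ}(\theta))\di\mu_X+O(\eta_N)$. The integral vanishes under $H_0$. Since $e$ is bounded, (C2) and (C3) give $\Phi\circ s_{\bt^\circ}\gtrsim e^k$. By Jensen's inequality, the integral is therefore $\gtrsim\rho^k$ under $H_1(\rho)$. Chebyshev's inequality yields $\rho_N^*(\bt_N)^k\lesssim N^{-1/2}+\eta_N$.
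\end{proof}

\subsection{Upper bounds in the H\"older case}\label{app:H}

Write $F$ for the forward map of the schedule in use, and $f=F\circ\theta$. Split the sample into folds $0,\dots,2k$ of sizes $\asymp N$. Choose integers $j_\pm$ with $2^{-\alpha j_-}\asymp\delta_N$ and $2^{-\alpha j_+}\asymp N^{-1/2}$. For $j\le j_+$, let $\hat f_j^{a}$ be the least squares fit to fold $a$ by functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-j}$.

Since $\alpha>d/2$, the expected number of points in each cube is at least a positive power of $N$. By Bernstein's inequality and a union bound, with probability tending to one we have $\sum_{X_i\in K}g(X_i)^2\asymp N\int_Kg^2$ for all folds, all these cubes $K$, and all such polynomials $g$. We condition on a design with this property. Then $\hat f_j^a(x)$ reproduces polynomials and is a linear combination of $O(N2^{-jd})$ observations with weights $O(2^{jd}/N)$. Hence, uniformly in $x$,
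\begin{equation}\label{eq:ls}
|\mathbb E\hat f_j^a(x)-f(x)|\lesssim2^{-\alpha j},\qquad\mathbb E|\hat f_j^a(x)-\mathbb E\hat f_j^a(x)|^2\lesssim\xi_j^2,\qquad\xi_j:=(2^{jd}/N)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:plugin} in case (H)]
By \eqref{eq:ls}, the statistic $\|\dist(\hat f^0_{j_-},F(\calP_r))\|_{L^2}$ differs from $\|\dist(f,F(\calP_r))\|_{L^2}$ by $O(\delta_N)$ in mean. The claim follows from \eqref{eq:equiv} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in case (H)]
Put $\bd=\delta_N\log N$, $\rho_0=\rho_N(k)$ and $\rho=\rho_0\vee\eta_N^{1/k}\bd$, so that $\rho\le\bd$. Define $J\in\R$ by $2^{-\alpha J}=\rho_0$. Then $N^{-1/2}\xi_J^{k-1}=\rho_0^k$ and $J-j_-\gtrsim\log N$. It follows that $\rho_0\le\bd\le\xi_J\le1$, and
\begin{equation}\label{eq:scales}
N^{-1/2}\bd^{\,l-1}\le N^{-1/2}\xi_J^{l-1}=\rho_0^k\xi_J^{l-k}\le\rho_0^{l\wedge k},\qquad l\ge2.
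\end{equation}
Let $F^\circ=F_{\bt^\circ}$ and $\psi=\Phi\circ\exp$. By the chain rule, (C1)--(C3) remain valid with $\psi$ and $F^\circ$ in place of $\Phi$ and $s_{\bt^\circ}$. In particular,
\[
W(p):=|\nabla\psi(F^\circ(p))|\frac{\rho^2}{\bd}+\sum_{l=2}^k|\nabla^l\psi(F^\circ(p))|\rho^l\gtrsim\rho^k.
\]

\emph{Step 1: localisation.} Let $\mathcal B(x)=\{p\in\calP:|F(p)-\hat f_{j_-}^0(x)|\le\bd\}$. By \eqref{eq:ls} and a Gaussian union bound over the coefficients of the fit, with probability tending to one we have $\theta(x)\in\mathcal B(x)$ for all $x$. We also condition on an outcome of fold $0$ with this property.

The test rejects if some $\mathcal B(x)$ does not meet $\calP_r$, which cannot happen under $H_0$. Otherwise, let $\hat p(x)$ be a measurably chosen minimiser of $W$ on $\mathcal B(x)$, and set $u=f-F\circ\hat p$. Comparing $\theta(x)$ and $\hat p(x)$ with a point of $\mathcal B(x)\cap\calP_r$ by means of Lemma~\ref{lem:stab}, we obtain
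\begin{equation}\label{eq:local}
e\circ\theta\lesssim\bd,\qquad|u|\le2\bd,\qquad F^\circ\circ\theta-F^\circ\circ\hat p=u+O(\eta_N\bd).
\end{equation}

\emph{Step 2: the target functional.} Define
\[
\mathcal I:=\int_\X\frac{\psi(F^\circ(\theta(x)))}{W(\hat p(x))}\di x.
\]
Under $H_0$, we have $\mathcal I=0$. In general, $W(\hat p(x))\le W(\theta(x))$. With $e=e(\theta(x))$, condition (C2) and \eqref{eq:local} show that the integrand is
\[
\gtrsim\min\{e\bd/\rho^2,(e/\rho)^2,\dots,(e/\rho)^k\}\gtrsim(e/\rho)^2-1.
\]
Hence $\mathcal I\gtrsim R^2$ under $H_1(R\rho)$ for large $R$. It suffices to construct a statistic $T_N$ with $\mathbb E(T_N-\mathcal I)^2\lesssim1$. Rejecting also when $T_N>R$ then gives errors $O(R^{-2})+o(1)$.

Let $A_l(x)=\nabla^l\psi(F^\circ(\hat p(x)))/(l!\,W(\hat p(x)))$. By the definition of $W$ and \eqref{eq:scales},
\[
|A_1|\le\bd/\rho^2\le N^{1/2},\qquad|A_l|\lesssim\rho^{-(l\wedge k)}\le\rho_0^{-(l\wedge k)}\quad(2\le l\le2k).
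\]
Taylor's formula and \eqref{eq:local} give
\[
\mathcal I=\sum_{l=0}^{2k}\int A_l[u,\dots,u]\di x+O\big(\bd^{\,2k+1}\rho^{-k}\big)+O\big(\eta_N(\bd/\rho)^k\big).
\]
The first remainder is bounded because $\bd^{\,2}\le N^{-1/2}\le\rho$, and the second by the choice of $\rho$. The term with $l=0$ is known. For $l=1$, we use $\int A_1[\hat f_{j_+}^1-F\circ\hat p]\di x$. Its bias and variance are bounded, by \eqref{eq:ls} and the independence of distinct cubes.

\emph{Step 3: the terms with $l\ge2$.} For $1\le a\le l$, put
\[
\hat u^a_{j_-}=\hat f_{j_-}^a-F\circ\hat p,\qquad\hat u_j^a=\hat f_j^a-\hat f_{j-1}^a\quad(j_-<j\le j_+),\qquad u_j^a=\mathbb E\hat u_j^a.
\]
Let $w_j=\log N$ for $j=j_-$ and $w_j=1$ otherwise. Then $|u_j^a|\lesssim w_j2^{-\alpha j}$ and $\mathbb E|\hat u_j^a|^2\lesssim w_j^2\xi_j^2$. For $\bj\in\{j_-,\dots,j_+\}^l$, define
\[
U_\bj:=\int A_l[\hat u_{j_1}^1,\dots,\hat u_{j_l}^l]\di x,\qquad w_\bj:=\prod_aw_{j_a}.
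\]
The folds are independent and $\sum_ju^a_j=u+O(N^{-1/2})$. Hence, by \eqref{eq:scales},
\[
\sum_\bj\mathbb EU_\bj=\int A_l[u,\dots,u]\di x+O(1).
\]

To bound the variance, relabel so that $j_1\ge\dots\ge j_l$, and write
\[
U_\bj-\mathbb EU_\bj=\sum_{a=1}^l\int A_l[u^1_{j_1},\dots,u^{a-1}_{j_{a-1}},\hat u^a_{j_a}-u^a_{j_a},\hat u^{a+1}_{j_{a+1}},\dots,\hat u^l_{j_l}]\di x.
\]
Given the other folds, the contributions of the cubes of side $2^{1-j_a}$ to the $a$th integral are independent and centred. As $2^{-j_ad}\xi_{j_a}^2=1/N$, this integral has standard deviation
\[
\lesssim\rho_0^{-(l\wedge k)}w_\bj N^{-1/2}\prod_{b<a}2^{-\alpha j_b}\prod_{b>a}\xi_{j_b}\lesssim\rho_0^{-(l\wedge k)}w_\bj N^{-1/2}\prod_{b=2}^l\xi_{j_b}.
\]
Here we used that $2^{-\alpha j}\lesssim\xi_{j'}$ for all $j,j'\ge j_-$. With $z=\bj-J\one$, we conclude from \eqref{eq:scales} that
\[
|\mathbb EU_\bj|\lesssim w_\bj2^{h_1(z)},\qquad(\operatorname{Var}U_\bj)^{1/2}\lesssim w_\bj2^{h_2(z)},
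\]
where $h_1(z)=-\alpha\sum_az_a$ and $h_2(z)=\frac d2(\sum_az_a-\max_az_a)$.

If $\sum_az_a>0$, then $h_1(z)<0$. If $\sum_az_a\le0$ and $z\ne0$, then $h_2(z)<0$. By homogeneity and compactness, $h_1\wedge h_2\le-c|z|$ for some $c>0$.

We estimate the $l$th term by the sum of those $U_\bj$ for which $h_2(z)\le h_1(z)$. Each retained index contributes its standard deviation, and each omitted index its mean. The root mean squared error is therefore
\[
\lesssim1+\sum_\bj w_\bj2^{-c|\bj-J\one|}\lesssim1,
\]
because $w_\bj>1$ implies $|\bj-J\one|\gtrsim\log N$. Adding the estimators for $l=0,\dots,2k$ gives $T_N$.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

We use a standard moment-matching estimate; cf.\ \cite{LNS,WY}. Let $g$ be a smooth $\R^m$-valued map near $0\in\R^m$ with $g(0)=0$. Consider two probability measures on $\{|u|\le\epsilon\}$ whose moments of degree less than $k$ agree. Then the squared Hellinger distance between the corresponding mixtures of $\mathcal N(g(u),\sigma^2\mathrm{Id})$ satisfies
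\begin{equation}\label{eq:hell}
H^2\lesssim\epsilon^{2k}
\end{equation}
for small $\epsilon$. Indeed, expand the density with respect to $\mathcal N(0,\sigma^2\mathrm{Id})$ at a point $w$ in powers of $u$. The two mixture densities then differ by $O(\epsilon^ke^{C|w|})$, and each is $\gtrsim e^{-C|w|}$. Integration gives \eqref{eq:hell}. If $g$ is the identity, then \eqref{eq:hell} holds for all $\epsilon$, because $H^2\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We omit the index $N$ from $\bt_N$ and $\kappa_N$.

\emph{Step 1: the priors.} Fix distinct $\mu_1^*,\dots,\mu_r^*\in I$. Adjoin a label $*$ to $\Omega$, and define $p(*,y)\in\calP$ by replacing the bracket in \eqref{eq:path} with $1+y\kappa\sum_{i=1}^re^{\mu_i^*t}$. Define $v_{\bt,y}(*)$ accordingly, by continuity at $y=0$. Then $|v_{\bt,y}(*)|\lesssim\kappa$. The measure $\nu_{p(*,y)}$ has mass $\gtrsim y\kappa$ at each of $r+1$ fixed points, so \eqref{eq:equiv} gives
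\begin{equation}\label{eq:sep}
e(p(*,y))\gtrsim y\kappa.
\end{equation}

For polynomials of bounded degree, enlarging the ball in \eqref{eq:norming} by a constant factor only changes $C$. Thus $Q\circ v_{\bt,y}|_\Omega\mapsto Q(v_{\bt,y}(*))$ is a well-defined functional of norm $O(1)$ on a subspace of $C(\Omega)$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\varsigma=\varsigma_+-\varsigma_-$ of total variation $O(1)$. Taking $Q=1$ gives $\varsigma(\Omega)=1$.

With $\mathrm{D}_*$ denoting the unit mass at $*$, the measures
\[
\Pi_0:=\frac{\varsigma_+}{\varsigma_+(\Omega)},\qquad\Pi_1:=\frac{\varsigma_-+\mathrm D_*}{\varsigma_+(\Omega)}
\]
are therefore probability measures. The moments of $v_{\bt,y}$ of degree less than $k$ agree under them, and $\Pi_0(\{*\})=0$, whereas $\Pi_1(\{*\})\gtrsim1$.

Partition $\X$ into cubes $K$ of side $h$, and draw i.i.d.\ labels $\omega_K$ from $\Pi_0$ or from $\Pi_1$. Below, $c>0$ is a small constant.

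\emph{Step 2: case (U).} Let $y=cN^{-1/(2k)}$ and $h=N^{-3}$. Use the priors for this $y$, and set $\theta=p(\omega_K,y)$ on $K$. With probability tending to one, no cube contains two covariates, and the observations are then independent given the design. Up to a known shift, $Y_i$ has conditional mean $\ln\chi^{-1}(yv_{\bt,y}(\omega_K))$. By \eqref{eq:hell}, the squared Hellinger distance between the two laws of the data is $\lesssim Ny^{2k}+o(1)=c^{2k}+o(1)$.

\emph{Step 3: case (H).} Let $1/h=\lceil\rho_N(k)^{-1/\alpha}\rceil$ and $y=ch^\alpha$. Use the priors that match the moments of $v_{\bt,0}$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, and let $\varphi_K$ be its rescaling to $K$. Set $\theta(x)=p(\omega_K,y\varphi_K(x))$ on $K$. The function $\ln s(t,\theta(\cdot))-\ln a_0-\lambda_0t$ is smooth on $\X$, and its derivatives of order $j\ge0$ are $O(yh^{-j})$. Hence $\theta\in S$ for small $c$.

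Up to a known shift, $Y_i$ has conditional mean $y\varphi_K(X_i)v_{\bt,0}(\omega_K)+O(y^2)$. Since $\alpha>d/2$, we have $Ny^4\to0$. Dropping the remainder thus changes both laws by $o(1)$ in total variation.

In the linearised model, condition on the design and let $N_K$ be the number of covariates in $K$. The observations in $K$ have a sufficient statistic with law $\mathcal N(\epsilon_Kv_{\bt,0}(\omega_K),\sigma^2\mathrm{Id})$, where $\epsilon_K^2=y^2\sum_i\varphi_K(X_i)^2\le y^2N_K$. As $Nh^d\ge1$, we have $\mathbb EN_K^k\lesssim(Nh^d)^k$. By \eqref{eq:hell} and subadditivity over the cubes, the squared Hellinger distance is
\[
\lesssim h^{-d}y^{2k}(Nh^d)^k\le c^{2k}.
\]

\emph{Step 4: conclusion.} In both cases, we can fix $c$ so that the two laws of the data are eventually within $(1-\gamma)/2$ in total variation. Under the first prior, $\theta\in H_0$ almost surely. Under the second, with probability tending to one, a fixed positive fraction of the cubes has the label $*$. By \eqref{eq:sep}, we then have $\|e\circ\theta\|_{L^2_{\mu_X}}\ge c'\kappa\rho_N(k)$ for some $c'>0$. The combined error of any test against $H_1(c'\kappa\rho_N(k))$ is therefore at least $(1+\gamma)/2-o(1)$, which exceeds $\gamma$ for large $N$.
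\end{proof}

\end{document}
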